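\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,array}
\usepackage{natbib}
\usepackage{hyperref}

\def\R{\mathbb{R}}
\def\N{\mathbb{N}}
\def\P{\mathbb{P}}
\def\E{\mathbb{E}}
\def\Y{\mathcal{Y}}
\def\one{\mathbf{1}}
\newcommand{\as}[1]{\textup{\textbf{#1}}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title{Filtering and Identification of Markov Order Books by L1 Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Markov limit order books on a finite price grid are considered, with bounded limit order sizes and with intensities which may depend on the whole book and grow at most linearly. In the unit volume zero intelligence model, the ticks are known to be conditionally independent given the L1 history. This result is extended to a class of models admitting non-unit orders and queue-dependent intensities. Among models in which each event changes one tick and all unit events have positive intensities, the class is shown to be the largest possible. Further, with or without the independence, the law of the L1 data is proved to determine every intensity, provided that unit market orders and unit limit orders at or inside the quotes are always possible and can be recognised in the data. If, in addition, the parametrisation is smooth and non-redundant, a drift condition holds and the initial book is known, then the L1 Fisher information is positive definite and the global maximum likelihood estimator is asymptotically normal and efficient.
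\end{abstract}

\noindent Keywords: Limit Order Market, Filtering, Identifiability, Maximum Likelihood

\section{Introduction}

A limit order market is often observed only through its L1 data, i.e., the best quotes and the volumes offered at them. It is then important to know what these data say about the rest of the book and about the order flows which shape it.

An answer is available for zero intelligence (ZI) models, such as finite-grid versions of \citet{Luckock03}, \citet{Smith03} and \citet{Cont10}. Building on \citet{Smid12}, \citet[Theorem 2.2]{Smid16} treats unit orders, intensities depending on the two best prices, and cancellation rates proportional to the queue length. He shows that, given the L1 history, the ticks are independent and each hidden volume is a sum of a Binomial and a Poisson variable. He also admits non-unit market orders and shifts of the quotes in a generalised (GZI) model. Consistency and asymptotic normality of maximum likelihood are obtained there by a local argument, in which the limiting information matrix is \emph{assumed} to be regular.

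Richer models let the intensities react to the queues \citep{Huang15} or to the size and the imbalance of the book \citep{Mike08}. Likelihood theory for Markov books was developed by \citet{Clinet17} in the case that the whole modelled book is observed. Under partial observation, general filtering equations are known \citep{Confortola13,Rathinam21}, but they live on the space of all books, whose size is exponential in the number of ticks. Moreover, a function of a Markov chain need not determine the generator of the chain \citep{Kienker89,Ito92,Larget98}, and limit theorems for hidden Markov models, such as those of \citet{Bickel98} and \citet{Chigansky09}, take regularity of the information as a hypothesis.

In the present paper, Markov books on a finite grid are studied under a linear growth condition, and three results are proved.

First, the theorem of \citet{Smid16} is extended and provided with a converse (Theorem \ref{th:dist}). Two conditions on the intensities are given under which initially independent ticks stay conditionally independent, each following its own one-dimensional recursion. They admit non-unit limit orders and cancellations, non-linear dependence on the queue length, and certain reactions of the quotes to hidden depth. If each event changes one tick and all unit events have positive intensities, the two conditions are also necessary.

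Second, it is shown that identification does not depend on this independence (Theorem \ref{th:id}). Suppose that unit market orders and unit limit orders at or inside the quotes are always possible and can be recognised in the data. Then the law of the L1 data on an arbitrarily short interval determines all the intensities, however they depend on the hidden book.

Third, the regularity of the L1 information is proved rather than assumed (Theorem \ref{th:mle}). This requires the conditions of the second result, a drift condition, and a smooth parametrisation which is not redundant under full observation. For a known initial book, the global maximum likelihood estimator is then asymptotically normal and efficient.

The model and its conditional distribution are the subject of Section \ref{sec:model}. Statistical inference is discussed in Section \ref{sec:inf}, and Section \ref{sec:concl} concludes. The three theorems are proved in Appendices \ref{app:dist}, \ref{app:id} and \ref{app:mle}.

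\section{Markov Order Book Model}
\label{sec:model}

\subsection{Definition}

A \emph{book} is a pair $y=(A,B)\in\N_0^n\times\N_0^n$ of sell and buy volumes at ticks $1,\dots,n$, with all the buy orders lying strictly below all the sell orders. Write $y^p=A^p+B^p$ and $|y|=\sum_p y^p$, and denote the empty book by $0$. The \emph{L1 value} of $y$ is $x=(a,b,q,r)$, consisting of the ask, the bid and their volumes. An empty side is coded by $a=n+1$, $q=0$, or by $b=0$, $r=0$. The ticks in
$$
H(x)=\{p:\ p<b \text{ or } p>a\}
$$
are called \emph{hidden}. The other ticks, whose contents are determined by $x$, are called \emph{displayed}. The set $\Y_x$ of books with L1 value $x$ is thus identified with $\N_0^{H(x)}$.

The book $\Xi_t$, with L1 value $x_t$, follows a continuous-time Markov chain with two kinds of jumps:
\begin{center}
\begin{tabular}{l|c|p{8cm}}
kind & intensity & description\\
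\hline
unrecorded & $G(y,y')$ & A jump from $y$ to $y'\neq y$ which keeps the L1 value.\\
\hline
recorded & $Q_e(y,y')$ & A jump from $y\in\Y_x$ to $y'\in\Y_{x'}$, $x'\neq x$, which leaves a \emph{record} $e=(x,x',\mathrm m)$.
\end{tabular}
\end{center}
The mark $\mathrm m$ belongs to a countable set. It may be trivial, or it may state, e.g., the type of the event or the traded volume. Denote by $\gamma(y)$ the total intensity of the recorded jumps from $y$ and by $\Lambda(y)$ that of all the jumps, and put $G(y,y)=-\Lambda(y)$. Throughout the paper it is assumed that
\begin{description}
\item[LG] each book has finitely many possible marked jumps, no jump raises $|y|$ by more than a constant $\bar z\geq1$, and $\Lambda(y)\leq C_0(1+|y|)$.
\end{description}
By comparison with a linear birth process, the chain does not explode.

The \emph{L1 history} $\xi_t$ consists of $x_0$ and of the times $t_1<t_2<\dots$ and records $e_1,e_2,\dots$ of the recorded jumps up to $t$. We put $t_0=0$ and $\Delta t_i=t_i-t_{i-1}$. Measures are written as row vectors, $\delta_y$ is the Dirac measure and $\one$ is a column of ones.

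\subsection{Relation to Existing Models}

The table lists several specifications which fit the definition. Its last column refers to the conditions \as{T1} and \as{T2} of the next subsection.
\begin{center}
\begin{small}
\begin{tabular}{p{3.6cm}|p{7cm}|c}
model & events and intensities & \as{T1}, \as{T2}\\
\hline
ZI, \citet{Smid16} & unit sizes; dependence on $(a,b)$; cancellations proportional to $y^p$ & hold\\
\hline
batch orders & non-unit sizes, including market orders sweeping several ticks; dependence on $x$ & hold\\
\hline
queue-reactive, after \citet{Huang15} & events at tick $p$ have intensities which are arbitrary functions of $(x,y^p)$ & hold\\
\hline
book-dependent, after \citet{Mike08} & cancellations at a hidden tick depend on other hidden ticks & \as{T1} fails\\
\hline
hidden shifts & orders move between hidden ticks & \as{T1} fails
\end{tabular}
\end{small}
\end{center}
The third and the fourth rows are continuous-time, fixed-grid analogues of the cited models. The GZI model allows in-spread events to depend on the whole L1 history; only its Markov versions fit our definition.

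\subsection{Distribution}

Let $P(t)(y,y')$ be the probability that the chain started at $y$ makes no recorded jump up to $t$ and is at $y'$ at time $t$. Put $\alpha_0=\P[\Xi_0\in\bullet|x_0]$ and
\begin{equation}\label{eq:alpha}
\alpha_t=\alpha_0P(\Delta t_1)Q_{e_1}\cdots P(\Delta t_i)Q_{e_i}P(t-t_i),\qquad t_i\leq t<t_{i+1}.
\end{equation}
By the Markov property at the recorded jumps, $\alpha_t(y)$ is the joint density, given $x_0$, of the history and of the event $\Xi_t=y$. Hence the L1 likelihood and the conditional distribution of the book are
\begin{equation}\label{eq:filter}
L_t=\alpha_t\one,\qquad \P[\Xi_t=y|\xi_t]=\alpha_t(y)/L_t .
\end{equation}
This is the general filter of \citet{Confortola13} and \citet{Rathinam21}. Our question is when it splits into separate ticks. Consider the following conditions.
\begin{description}
\item[T1] On each $\Y_x$, every unrecorded jump changes a single tick. The intensity $g_{x,p}(j,j')$ of a change of $y^p$ from $j$ to $j'$ does not depend on the other hidden ticks. Moreover,
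$$
\gamma(y)=\gamma_x+\sum_{p\in H(x)}\gamma_{x,p}(y^p)
$$
with non-negative terms.
\item[T2] For each record $e=(x,x',\mathrm m)$, there are non-negative functions $c_e$ and $K_{e,p}$ such that, for $y\in\Y_x$ and $y'\in\Y_{x'}$,
$$
Q_e(y,y')=c_e\big((y^p)_{p\in H(x)\setminus H(x')}\big)\prod_{p\in H(x')}K_{e,p}(y^p,y'^p).
$$
\end{description}
Under \as{T1}, let $P_{x,p}(t)$ be the transition function of the chain on $\N_0$ with intensities $g_{x,p}$, killed at rate $\gamma_{x,p}$. For the converse we shall need that
\begin{description}
\item[U] all unit events have positive intensities: in every book, one sell unit may be added at any $p>b$, one buy unit may be added at any $p<a$, and one unit may be removed from any occupied tick, each with no other change.
\end{description}

\begin{theorem}\label{th:dist}
Denote by $\pi^p_t$ the conditional distribution of $\Xi^p_t$ given $\xi_t$. If \as{T1} and \as{T2} hold and the ticks of $\Xi_0$ are independent given $x_0$, then (i)--(iii) hold.

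\smallskip\noindent
(i) Let $x=x_{t_i}$. Put $\beta^p_s=\pi^p_{t_i}P_{x,p}(s)$ for $p\in H(x)$ and $\beta_s^p=\pi^p_{t_i}$ otherwise. The conditional density of $(\Delta t_{i+1},e_{i+1})$ given $\xi_{t_i}$, at $s>0$ and $e=(x,x',\mathrm m)$, equals
$$
\exp\{-\gamma_xs\}\Big(\sum_u c_e(u)\prod_{p\in H(x)\setminus H(x')}\beta^p_s(u^p)\Big)\prod_{p\in H(x')}\beta^p_sK_{e,p}\one .
$$
(ii) The distribution $\pi_t^p$ is Dirac if $p$ is displayed at $t$. If $p$ is hidden at $t$ then, up to normalisation,
$$
\pi^p_t\propto
\begin{cases}
\beta^p_{t-t_i} & t_i<t<t_{i+1},\\
\beta^p_{t-t_i}K_{e_{i+1},p} & t=t_{i+1}.
\end{cases}
$$
(iii) For every $t$, the volumes $\Xi_t^1,\dots,\Xi^n_t$ are mutually conditionally independent given $\xi_t$.

\smallskip\noindent
Conversely, consider any model satisfying \as{U}, with any initial distribution.

\smallskip\noindent
(iv) If no recorded jump changes a tick which is hidden after the jump, then (iii) implies \as{T1}. If, in addition, no recorded jump changes a tick which is hidden before the jump, then (iii) implies \as{T2}, too.
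\end{theorem}

\begin{proof}
The proof is given in Appendix \ref{app:dist}.
\end{proof}

\noindent The direct part is a factorisation of the kind familiar from continuous time Bayesian networks \citep{Nodelman02}. The converse exploits the special structure of an order book. A jump which changes only a hidden tick cannot be recorded, so we get

\begin{corollary}\label{cor:iff}
Let \as{U} hold and let every jump change one tick, by any amount. Then the ticks are conditionally independent given $\xi_t$ for all $t$ if and only if they are so for $t=0$ and both \as{T1} and \as{T2} hold.
\end{corollary}

\begin{example}
Take a ZI model with positive intensities and $n\geq3$, started from the empty book, and let the intensity $\mu$ of buy market orders react to the depth behind the ask (with $A^p=0$ for $p>n$). If $\mu$ is any positive function of $(x,A^{a+1})$ of at most linear growth, the ticks remain conditionally independent, although the waiting times of the L1 process need not be exponential any more.

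If $\mu=1+A^{a+1}+A^{a+2}$, then \as{T1} holds but \as{T2} fails. If $\mu=2^{-A^{a+1}-A^{a+2}}$ and the marks distinguish trades from cancellations, then \as{T2} holds but \as{T1} fails. In both cases the independence is lost.
\end{example}

\noindent The recursion can be solved explicitly for batch orders.

\begin{corollary}\label{cor:batch}
Let a hidden tick $p$ receive limit orders of size $z\leq\bar z$ with intensity $\kappa_z(x,p)$, and let each of its units be cancelled with intensity $\rho(x,p)$. Let the remaining events be market orders, limit orders at or inside the quotes and cancellations at the quotes, of any sizes, with intensities depending on $x$ only and with marks depending only on their type and executed size. Let the ticks of $\Xi_0$ be independent given $x_0$. Then (i)--(iii) hold. If $p$ has been hidden exactly since time $u\leq t$, then, for $0\leq\zeta\leq1$,
$$
\E[\zeta^{\Xi^p_t}|\xi_t]=\varphi(\zeta_u)\exp\Big\{\int_u^t\sum_z\kappa_z(x_s,p)(\zeta_s^z-1)\,ds\Big\},
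$$
where $\zeta_s=1-(1-\zeta)\exp\{-\int_s^t\rho(x_v,p)dv\}$. Here $\varphi(\zeta)=\zeta^\nu$, with $\nu$ the last displayed volume of $p$, if $u>0$, and $\varphi$ is the generating function of $\pi^p_0$ if $u=0$.
\end{corollary}

\begin{proof}
\as{T1} holds with $\gamma_{x,p}=0$. \as{T2} holds with $K_{e,p}$ the identity, because the record left by an order depends only on $x$ and on the ticks which the order uncovers. By (ii), $\pi_t^p$ is the distribution of an immigration and death process with batch arrivals and piecewise constant rates. A unit present at $s$ contributes to it independently, with generating function $\zeta_s$. The exponential formula for the Poisson process of arrivals gives the result.
\end{proof}

\begin{remark}
For unit orders, the first factor is Binomial (Poisson if $u=0$ and $\pi^p_0$ is Poisson) and the second one is Poisson. Thus Theorem 2.2 of \citet{Smid16} is recovered. The random thinning of a former quote in the GZI model corresponds to a Binomial $K_{e,p}$ in \as{T2}.
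\end{remark}

\section{Statistical Inference}
\label{sec:inf}

None of \as{T1}, \as{T2} and \as{U} is assumed in this section.

\subsection{Identification}

Fix two marks, MO and LO, which may coincide. The following conditions say that unit orders are always possible and can be recognised in the data.
\begin{description}
\item[R] In every book with a non-empty sell side, the removal of one unit from the ask, with no other change and with mark MO, has a positive intensity. Any jump leaving the same record as such a removal is itself such a removal. The same holds for the bid.
\item[W] In every book and for every tick $b<p\leq a$, the addition of one sell unit at $p$, with no other change and with mark LO, has a positive intensity. Any jump leaving the same record either is such an addition or does not increase $|y|$. The same holds for buy units at ticks $b\leq p<a$.
\end{description}
Given the positivity, both conditions hold with trivial marks if every jump changes one tick. Sweeping market orders are admitted if the marks state the traded volume. Condition \as{W} also tolerates the thinning of a former quote, provided that the quote survives intact with a positive probability. Nothing beyond \as{LG} is required of the unrecorded jumps.

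For a family of models indexed by $\theta$ from a compact box $\Theta\subset\R^k$, with $\theta_0$ an interior point, we use the smoothness condition
\begin{description}
\item[SM] The set of possible marked jumps and the constants in \as{LG} do not depend on $\theta$. Each positive intensity is $C^2$ in $\theta$, and the first two derivatives of its logarithm are bounded by $C(1+|y|)^l$. Here $y$ is the book before the jump and $C,l$ are constants.
\end{description}

\begin{theorem}\label{th:id}
(i) Let two models on the same grid satisfy \as{R} and \as{W}, with arbitrary initial distributions. If $\xi_T$ has the same law in both of them for some $T>0$, then all their intensities $G$ and $Q_e$ coincide.

\smallskip\noindent
(ii) Let a family satisfy \as{R}, \as{W} and \as{SM}, and let $\Xi_0=0$. Suppose that, for every $t$, the derivative of $L_t(\theta)$ at $\theta_0$ in a direction $v$ vanishes almost surely. Then the derivative of every intensity at $\theta_0$ in the direction $v$ vanishes.
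\end{theorem}

\begin{proof}
The proof is given in Appendix \ref{app:id}.
\end{proof}

\noindent The idea is that any book can be \emph{written} in full view of the observer by a quick run of limit orders, and \emph{read} by a quick run of market orders. Whatever happens between the two runs is thereby exposed.

\subsection{Estimation}

Let $\Xi_0$ be a known deterministic book, and let $\hat\theta_T$ be any measurable maximiser of $L_T(\theta)$ over the whole of $\Theta$. Assume that
\begin{description}
\item[E] there are $c,C>0$ and a function $V(y)\geq\exp\{c|y|\}$ such that $(G+\sum_eQ_e)V\leq-cV+C$ for all $\theta$;
\item[NR] no $\theta\neq\theta_0$ gives the same intensities as $\theta_0$, and in no direction $v\neq0$ do the derivatives of all the intensities vanish at $\theta_0$.
\end{description}
Condition \as{E} is a geometric drift condition of the kind used for fully observed books \citep[see][]{Clinet17}. Condition \as{NR} cannot be avoided: without it, the parameter is unidentified or the information is singular even under full observation.

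Let $\sigma_0$ be the first time the book is empty and let $\sigma_1<\sigma_2<\dots$ be the successive returns to $0$. These times can be seen in the L1 data, and they cut the data into i.i.d.\ cycles. Denote by $J$ the Fisher information at $\theta_0$ of the L1 history of one cycle and by $\bar\sigma$ the mean length of a cycle, and put $I=J/\bar\sigma$.

\begin{theorem}\label{th:mle}
Let \as{R}, \as{W}, \as{SM}, \as{E} and \as{NR} hold and let $\theta_0$ be the true parameter.

\smallskip\noindent
(i) The matrix $I$ is finite and positive definite. There are statistics $\Delta_T$, converging in law to $\mathcal N(0,I)$ as $T\to\infty$, such that, for each $u\in\R^k$,
$$
\log\frac{L_T(\theta_0+u/\sqrt T)}{L_T(\theta_0)}=u^\top\Delta_T-\tfrac12u^\top Iu+o_P(1).
$$
(ii) There are $c,C>0$ such that, for all large $T$ and all $h>0$,
$$
\P\big[\sqrt T\,|\hat\theta_T-\theta_0|\geq h\big]\leq C\exp\{-ch^2\}.
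$$
(iii) $\sqrt T(\hat\theta_T-\theta_0)=I^{-1}\Delta_T+o_P(1)$. This vector converges to $\mathcal N(0,I^{-1})$ in law and with all its moments.
\end{theorem}

\begin{proof}
The proof is given in Appendix \ref{app:mle}.
\end{proof}

\noindent By (i) and (iii), $\hat\theta_T$ is efficient among the estimators based on L1 data, in the sense of H\'ajek's convolution theorem. The cycles are needed only in the analysis. The estimator is computed from (\ref{eq:filter}) whether or not the book ever becomes empty in the sample.

\begin{corollary}
In the ZI model of \citet{Smid16} with a known initial book, take as a separate parameter each market order intensity (indexed by $a,b$) and each limit order and per-unit cancellation intensity (indexed by $a,b,p$) which can affect the book. Let each range over a compact interval in $(0,\infty)$. Then Theorem \ref{th:mle} holds at every interior point, even if trades are not distinguished from cancellations.
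\end{corollary}

\begin{proof}
Every jump changes one tick by one unit, and its intensity is a linear form in the parameters with non-negative coefficients. This gives \as{LG}, \as{R}, \as{W} and \as{SM}. For $V=2^{|y|}$, the left-hand side in \as{E} is at most $(C'-c'|y|)V$ for some $c',C'>0$, which gives \as{E}. The linear map from the parameters to the intensities is injective: the only confounded events are removals at a quote, whose intensity $\mu+q\rho$ separates the market order intensity $\mu$ from the cancellation intensity $\rho$ at $q=1,2$. This gives \as{NR}.
\end{proof}

\section{Conclusions}
\label{sec:concl}

The tick-by-tick description of the book given L1 data was extended from the ZI model to all models satisfying \as{T1} and \as{T2}. Among single-tick models with positive unit intensities, no further extension exists. Under \as{R} and \as{W}, dependence between hidden ticks makes the likelihood harder to compute but does not harm identification.

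The results concern finite grids and dynamics which are Markov in the aggregated volumes. The positivity of $I$ is qualitative. Its proof uses rare events, so the information about deep ticks may be very small in samples of a realistic size. Quantitative lower bounds are left open.

\appendix

\section{Proof of Theorem \ref{th:dist}}
\label{app:dist}

We begin with a short-time expansion, which is also used in Appendix \ref{app:id}. A \emph{word} $w$ is a finite sequence whose letters are records or the symbol $G$. Let $M_w$ be the corresponding product of the matrices $Q_e$ and $G$. By \as{LG}, the vector $\delta_0M_w$ has a finite support.

\begin{lemma}\label{lem:exp}
For any records $e_1,\dots,e_j$ and any $\tau_0,\dots,\tau_j\geq0$ with $\sum_i\tau_i<1/(2C_0\bar z)$,
\begin{multline}\label{eq:exp}
\delta_0P(\tau_0)Q_{e_1}P(\tau_1)\cdots Q_{e_j}P(\tau_j)\\
=\sum_{h_0,\dots,h_j\geq0}\ \prod_{i=0}^j\frac{\tau_i^{h_i}}{h_i!}\ \delta_0G^{h_0}Q_{e_1}G^{h_1}\cdots Q_{e_j}G^{h_j}.
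\end{multline}
The series converges in $\ell^1$ even if the entries of $G$ are replaced by their absolute values. Under \as{SM}, it may be differentiated in $\theta$ term by term.
\end{lemma}

\begin{proof}
After $i$ letters, the support lies in $\{|y|\leq i\bar z\}$, where the absolute row sums of $G$ and $Q_e$ are at most $2C_0\bar z(i+1)$. Grouping the terms by $h=\sum_i h_i$, we get the convergent majorant
$$
\sum_h(2C_0\bar z)^{h+j}\,\frac{(h+j)!}{h!}\Big(\sum_i\tau_i\Big)^h .
$$
If the chain is killed on leaving the finite set $\{|y|\leq M\}$, then (\ref{eq:exp}) is an identity between matrix exponentials. Let $M\to\infty$, using monotone convergence on the left and dominated convergence on the right. Under \as{SM}, differentiation multiplies the $h$-th term of the majorant by at most a polynomial in $h$, uniformly in $\theta$.
\end{proof}

\subsection*{Ad (i)--(iii)}

By \as{T1}, the restriction of $G$ to the box $\{0,\dots,M\}^{H(x)}\subset\Y_x$ is the Kronecker sum of the truncated generators of the $P_{x,p}$, minus $\gamma_x$ times the identity. Exponentiating and letting $M\to\infty$, we get
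$$
P(s)=\exp\{-\gamma_xs\}\bigotimes_{p\in H(x)}P_{x,p}(s)\qquad\text{on }\Y_x.
$$
Suppose that the conditional distribution of the book at $t_i$ is $\pi=\bigotimes_p\pi^p_{t_i}$, which is true for $i=0$. Then $\pi P(s)=\exp\{-\gamma_xs\}\bigotimes_p\beta_s^p$ and, by \as{T2},
$$
\pi P(s)Q_e=\exp\{-\gamma_xs\}\Big(\sum_uc_e(u)\prod_{p\in H(x)\setminus H(x')}\beta^p_s(u^p)\Big)\bigotimes_{p\in H(x')}\beta_s^pK_{e,p}.
$$
The total mass of this vector is the density of $(\Delta t_{i+1},e_{i+1})$, which is (i). By (\ref{eq:filter}), normalising $\pi P(s)$ and $\pi P(s)Q_e$ gives (ii) and (iii) on $(t_i,t_{i+1}]$. Induction completes the proof.

\subsection*{Ad (iv)}

Call a function $f\geq0$ on $\Y_x$ a \emph{product} if $f(y)=c\prod_pf_p(y^p)$, the zero function included. Equivalently, $f(y)f(y')$ does not change when any set of coordinates is exchanged between $y$ and $y'$. Pointwise limits of products are therefore products.

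\emph{Step 1: starting from an arbitrary book.} By \as{U}, the empty book is reached with a positive probability. When this happens, $\alpha_t$ is a multiple of $\delta_0$. Hence, by (iii), (\ref{eq:filter}) and Fubini's theorem, the vector (\ref{eq:exp}) is a product for almost all $(\tau_0,\dots,\tau_j)$. By continuity, it is a product whenever $\sum_i\tau_i$ is small, zero values of $\tau_i$ included.

Any book $y$ can be built from $0$ unit by unit, first the sell side from the highest tick downwards and then the buy side from the lowest tick upwards. All these jumps are recorded and, by \as{U}, possible. Let $w$ be a word of their records. As no recorded jump changes a tick hidden after it, the book after such a jump is determined by the book before it and by the record. So $\delta_0M_w$ is a positive multiple of $\delta_y$. Setting the corresponding $\tau_i$ to zero, we find that
\begin{equation}\label{eq:prod}
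\delta_yP(t)\text{ and }\delta_yP(t)Q_e\text{ are products for all $y$, $e$ and small $t$.}
\end{equation}

\emph{Step 2: unrecorded jumps change one tick.} Fix $y\in\Y_x$ and write $G_d(y)=G(y,y+d)$ and
$$
F_t=\delta_yP(t)=\delta_y+t\,\delta_yG+\tfrac12t^2\delta_yG^2+O(t^3).
$$
Let $d,d'\neq0$ be changes of disjoint sets of hidden ticks, with $y+d$ and $y+d'$ in $\Y_x$. By (\ref{eq:prod}),
\begin{equation}\label{eq:minor}
F_t(y)F_t(y+d+d')=F_t(y+d)F_t(y+d').
\end{equation}
The right-hand side is $O(t^2)$, so $G_{d+d'}(y)=0$.

\emph{Step 3: their intensities are local.} Let $d$ and $d'$ now each change a single tick, the two ticks being different. By Step 2, a path of two jumps from $y$ to $y+d+d'$ passes through $y+d$ or $y+d'$. Comparing the coefficients of $t^2$ in (\ref{eq:minor}) gives
\begin{equation}\label{eq:second}
G_d(y)G_{d'}(y+d)+G_{d'}(y)G_d(y+d')=2G_d(y)G_{d'}(y).
\end{equation}
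Let $u$ and $v$ be the unit vectors of two different hidden ticks. By \as{U}, the ratios
\begin{align*}
\eta_1&=\frac{G_u(y+v)}{G_u(y)}, & \eta_2&=\frac{G_v(y+u)}{G_v(y)},\\
\eta_3&=\frac{G_{-v}(y+u+v)}{G_{-v}(y+v)}, & \eta_4&=\frac{G_{-u}(y+u+v)}{G_{-u}(y+u)}
\end{align*}
are well defined and positive. Apply (\ref{eq:second}) at the corners $y$, $y+v$, $y+u$ and $y+u+v$, each time along the two edges of this square. We get
$$
\eta_1+\eta_2=2,\qquad \eta_3+\eta_1^{-1}=2,\qquad \eta_4+\eta_2^{-1}=2,\qquad \eta_3^{-1}+\eta_4^{-1}=2.
$$
Thus $\sum_i(\eta_i+\eta_i^{-1})=8$. As $\eta+\eta^{-1}\geq2$, with equality only at $\eta=1$, all the $\eta_i$ equal one. Since $y$ and $u$ were arbitrary, $G_v$ depends on no hidden tick other than its own.

Now take (\ref{eq:second}) with $d'=v$ and with $d$ any change of another tick. As $G_v(y+d)=G_v(y)>0$, it reduces to $G_d(y+v)=G_d(y)$. So the unrecorded intensities have the form $g_{x,p}$ required in \as{T1}.

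\emph{Step 4: $\gamma$ is additive.} Let $F_t$ start from the book in $\Y_x$ which has no hidden orders. For small $t>0$, it is a product $c\prod_pf_p$, and it is strictly positive on $\Y_x$ by \as{U}. Lemma \ref{lem:exp} gives $\partial_tF_t=F_tG$, that is,
$$
\partial_t\log F_t(y)=\sum_{p\in H(x)}\ \sum_{j\neq y^p}\frac{f_p(j)}{f_p(y^p)}\,g_{x,p}(j,y^p)-\Lambda(y).
$$
Call a function additive if it is a constant plus a sum of functions of single ticks, i.e., if its mixed second differences vanish. The left-hand side is additive because $\log F_t$ is additive for each small $t$. Hence $\Lambda$ is additive, and so is $\gamma(y)=\Lambda(y)-\sum_p\sum_{j\neq y^p} g_{x,p}(y^p,j)$. Since $\gamma\geq0$, each summand is bounded below. Moving the infima into the constant makes all the terms non-negative. This proves \as{T1}.

\emph{Step 5: recorded jumps.} Under the additional assumption, a jump with record $e=(x,x',\mathrm m)$ keeps all the ticks of $H(x)\cup H(x')$. The volumes on $H(x)\setminus H(x')$ must then be those displayed by $x'$; let $c_e$ be the indicator of this condition. The volumes on $H(x')\setminus H(x)$ are those displayed by $x$. Therefore
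$$
Q_e(y,y')=c_e\cdot\phi\big((y^p)_{p\in H(x)\cap H(x')}\big)\prod_{p\in H(x')}\one[y'^p=y^p]
$$
for some function $\phi\geq0$. With $F_t$ from Step 4, the vector $F_tQ_e$, as a function of the ticks of $H(x)\cap H(x')$, is a positive multiple of $\phi\prod_pf_p$. It is a product by (\ref{eq:prod}), and the $f_p$ are positive. So $\phi$ is a product, which proves \as{T2}. \qed

\section{Proof of Theorem \ref{th:id}}
\label{app:id}

As in the theory of aggregated Markov chains \citep{Kienker89,Ito92}, we work with
$$
\alpha_w=\delta_0M_w,\qquad \chi(w)=\alpha_w\one .
$$
In that theory, such numbers determine a minimal model only up to a similarity transformation. The following Lemma rules out any non-trivial transformation for order books.

\begin{lemma}\label{lem:rw}
Let \as{R} and \as{W} hold.

\noindent (a) The vectors $\alpha_w$ span all the finitely supported vectors.

\noindent (b) For each $y$ there is a word $\bar w_y$, not depending on the intensities, and a number $R(y)>0$ such that $M_{\bar w_y}\one=R(y)\delta_y^\top$. Consequently,
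\begin{equation}\label{eq:read}
\chi(w\bar w_y)=\alpha_w(y)R(y)\qquad\text{for every word }w.
\end{equation}
\end{lemma}

\begin{proof}
(a) Build $y$ from $0$ as in Step 1 of Appendix \ref{app:dist}, with marks LO, and let $w$ be the word of the $|y|$ records. By \as{W}, a jump with any of these records raises the total volume by at most one, and by exactly one only if it is the intended addition. So $\alpha_w$ is a positive multiple of $\delta_y$ plus a finite combination of $\delta_{y'}$ with $|y'|<|y|$. Induction on $|y|$ gives (a).

(b) For $y\neq0$, let $\bar w_y$ consist of the records of the unit removals, marked MO, which empty first the sell side of $y$ and then its buy side. By \as{R}, the book $y$ can produce this word. Any book producing it loses exactly the same units, undergoes no other change and ends up empty, so it equals $y$. For $y=0$, take the record of one unit limit order, marked LO, arriving to the empty book. It is possible by \as{W}, and no other book can produce it, because a record includes the old L1 value.
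\end{proof}

\subsection*{Ad (i)}

The first time $\sigma_0$ at which the book is empty is a stopping time of the L1 history, and $\P[\sigma_0\leq T/2]>0$ by \as{R}. By the strong Markov property, the two models started from $0$ give the same law to $\xi_t$ for all $t\leq T/2$. Their likelihoods, which are the total masses of (\ref{eq:exp}), thus agree almost everywhere, and hence for all small $\tau_0,\dots,\tau_j$. The Taylor coefficients of these likelihoods are the numbers $\chi(w)$, and every word occurs. Marking the second model by a tilde, we have $\chi=\tilde\chi$.

By (\ref{eq:read}), $\tilde\alpha_w=\alpha_wD$ for all $w$, where $D$ is diagonal with entries $R(y)/\tilde R(y)$. Multiplication by $\one$ gives
$$
\alpha_w(D\one-\one)=\tilde\chi(w)-\chi(w)=0,
$$
so $D$ is the identity by Lemma \ref{lem:rw} (a). Thus $\tilde\alpha_w=\alpha_w$ for all $w$. Appending one letter to $w$, we get $\alpha_w(\tilde G-G)=0$ and $\alpha_w(\tilde Q_e-Q_e)=0$. Using (a) again, $\tilde G=G$ and $\tilde Q_e=Q_e$.

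\subsection*{Ad (ii)}

Let a dot denote the derivative at $\theta_0$ in the direction $v$. By \as{SM}, a history with zero likelihood at $\theta_0$ has zero likelihood for all $\theta$. So $\dot L_t=0$ almost everywhere, and Lemma \ref{lem:exp} gives $\dot\chi(w)=0$ for all $w$.

Differentiating (\ref{eq:read}), we get $\dot\alpha_w=-\alpha_wD$, where $D$ is now diagonal with entries $\dot R(y)/R(y)$. Then $\alpha_wD\one=-\dot\chi(w)=0$, so $D=0$ by (a), and $\dot\alpha_w=0$ for all $w$. Appending one letter gives $\alpha_w\dot G=0$ and $\alpha_w\dot Q_e=0$, whence $\dot G=0$ and $\dot Q_e=0$. \qed

\section{Proof of Theorem \ref{th:mle}}
\label{app:mle}

We follow the likelihood ratio method of \citet{IH81}, with Theorem \ref{th:id} supplying the non-degeneracy. Write $\P_0,\E_0$ for $\P_{\theta_0},\E_{\theta_0}$. Constants $c,C>0$ may change from line to line, and they depend on neither $\theta$ nor $T$.

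We use Morrey's inequality: if $m>k$ and $g$ is $C^1$ on a box $U\subset\R^k$, then
\begin{equation}\label{eq:morrey}
\|g\|^m\leq C_U\int_U(|g|^m+|\nabla g|^m).
\end{equation}
Here $\|g\|$ is the supremum norm plus the H\"older seminorm of order $1-k/m$. The constant $C_U$ is bounded over boxes with sides in $[1,2]$.

\subsection*{Moments and differentiability}

By \as{E} and Dynkin's formula, $\sup_{t,\theta}\E_\theta V(\Xi_t)<\infty$. With the constants of \as{E}, the time $\tau$ needed to reach the finite set $\{V\leq2C/c\}$ from $y$ satisfies $\E_\theta\exp\{c\tau/2\}\leq V(y)$. From this set, a jump into $0$ occurs within a unit of time with a probability bounded away from zero, by \as{R}, \as{W} and the compactness of $\Theta$. Repeating such trials shows that each $\sigma_N$ has exponential tails, uniformly in $\theta$.

The likelihood ratio of the \emph{fully} observed path is
$$
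D_t(\theta)=\exp\Big\{-\int_0^t(\Lambda_\theta-\Lambda_{\theta_0})(\Xi_s)ds\Big\}\prod_{\text{jumps up to }t}\frac{\lambda_\theta}{\lambda_{\theta_0}},
$$
where $\lambda_\theta$ is the intensity of the jump in question. The score $S_t(\theta)=\nabla\log D_t(\theta)$ is a compensated sum of jumps under $\P_\theta$.

The number $N'$ of jumps in a unit interval starting at $y$ is dominated by a pure birth process with rates $C_0(1+|y|+i\bar z)$, $i\geq0$. Its moments are therefore bounded by polynomials in $|y|$, and during the interval the volume is at most $|y|+\bar zN'$. Polynomials in $|y|$ are bounded by multiples of $V$. By Minkowski's inequality, for any $l'$, both the sum of $(1+|\Xi_{s-}|)^{l'}$ over the jumps up to $t$ and its integral over $[0,t]$ have all their $L^m(\P_\theta)$ norms of order $1+t$. By \as{SM} and the Burkholder--Davis--Gundy inequality, it follows that, for each $m\geq2$,
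\begin{equation}\label{eq:mom}
\E_\theta\sup_{s\leq t}(|S_s|+|\nabla S_s|)^m\leq C(1+t)^m,\qquad \E_\theta|S_t|^m\leq C(1+t)^{m/2}.
\end{equation}

Let $\varsigma$ be a constant time or one of the $\sigma_N$. Splitting according to $\lceil\varsigma\rceil$ and using the Cauchy--Schwarz inequality, we see that each $\P_\theta$-moment of $|S_\varsigma|+|\nabla S_\varsigma|$ is bounded in $\theta$. Apply (\ref{eq:morrey}) on $\Theta$ to $g=[D_\varsigma(1+|S_\varsigma|^2)]^{1/m}$. As $|\nabla g|\leq g(|S_\varsigma|+|\nabla S_\varsigma|)$ and $\E_0[D_\varsigma(\theta)\,\bullet\,]=\E_\theta[\,\bullet\,]$, we get
\begin{equation}\label{eq:dom}
\E_0\sup_\theta D_\varsigma(\theta)\big(1+|S_\varsigma(\theta)|^2\big)<\infty .
\end{equation}

The L1 likelihood ratio is $Z_\varsigma(\theta)=L_\varsigma(\theta)/L_\varsigma(\theta_0)=\E_0[D_\varsigma(\theta)|\xi_\varsigma]$. By (\ref{eq:dom}), it is almost surely positive and $C^1$ in $\theta$, with score
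$$
s_\varsigma(\theta)=\nabla\log Z_\varsigma(\theta)=\E_\theta[S_\varsigma(\theta)|\xi_\varsigma].
$$
By Jensen's inequality, $\sup_\theta Z_\varsigma(1+|s_\varsigma|^2)$ is integrable. By dominated convergence, $\theta\mapsto Z_\varsigma(\theta)^{1/2}$ is then continuously differentiable as a map into $L^2(\P_0)$. Taking $\Xi_0=0$ and $\varsigma=\sigma_1$, we see that the law of a cycle is differentiable in quadratic mean and that $J$ is finite.

\subsection*{Non-degeneracy}

Suppose that $v^\top Jv=0$, and start the chain from $0$. Then $v^\top s_{\sigma_N}(\theta_0)=0$ almost surely, because $s_{\sigma_N}$ is the sum of the scores of $N$ cycles. On $[t\leq\sigma_N]$ we have $Z_t=\E_0[Z_{\sigma_N}|\xi_t]$, which may be differentiated by (\ref{eq:dom}). Letting $N\to\infty$, we get $v^\top s_t(\theta_0)=0$ almost surely, for every $t$. Theorem \ref{th:id} (ii) and \as{NR} give $v=0$. So $J$ and $I$ are positive definite.

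Let $\mathcal A(\theta)$ be the $\P_0$-expectation of the square root of the L1 likelihood ratio of one cycle. If $\mathcal A(\theta)=1$, then $\theta$ and $\theta_0$ give the same law to a cycle, and hence to the whole L1 history started from $0$. Theorem \ref{th:id} (i) and \as{NR} then give $\theta=\theta_0$. Further, $\mathcal A$ is continuous, and differentiability in quadratic mean gives
$$
1-\mathcal A(\theta)=\tfrac18(\theta-\theta_0)^\top J(\theta-\theta_0)+o(|\theta-\theta_0|^2).
$$
By compactness,
\begin{equation}\label{eq:aff}
c|\theta-\theta_0|^2\leq1-\mathcal A(\theta)\leq C|\theta-\theta_0|^2,\qquad\theta\in\Theta.
\end{equation}

\subsection*{Ad (i)}

Put $\theta_T=\theta_0+u/\sqrt T$ and $N_T=\lfloor T/\bar\sigma\rfloor$. Let $\Delta_T$ be $T^{-1/2}$ times the sum of the scores, at $\theta_0$, of the first $N_T$ cycles.

We use Theorem 7.2 of \citet{Vaart98}. It says that, for i.i.d.\ observations from a family differentiable in quadratic mean at an interior point $\theta_0$ with information $J$, the scores $s^{(i)}$ are centred and, for $h_N\to h$, the log-likelihood ratio of $N$ observations at $\theta_0+h_N/\sqrt N$ equals $N^{-1/2}\sum_{i\leq N}h^\top s^{(i)}-\frac12h^\top Jh+o_P(1)$. Since $Z_{\sigma_0}(\theta_T)\to1$, we obtain
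$$
\log Z_{\sigma_{N_T}}(\theta_T)=u^\top\Delta_T-\tfrac12u^\top Iu+o_P(1).
$$
By the central limit theorem, $\Delta_T$ converges in law to $\mathcal N(0,I)$.

It remains to replace $\sigma_{N_T}$ by $T$. Let $N^\pm=\lfloor(1\pm\varepsilon)T/\bar\sigma\rfloor$. With probability tending to one, both $T$ and $\sigma_{N_T}$ lie in $[\sigma_{N^-},\sigma_{N^+}]$. On this interval, $Z_t(\theta_T)/Z_{\sigma_{N^-}}(\theta_T)$ is a uniformly integrable martingale. It starts at one and ends at the likelihood ratio $W$ of $N^+-N^-$ cycles. By the Cauchy--Schwarz inequality and (\ref{eq:aff}),
$$
\E_0|W-1|\leq2\big(1-\mathcal A(\theta_T)^{2(N^+-N^-)}\big)^{1/2}\leq C|u|(\varepsilon+1/T)^{1/2}.
$$
By Doob's maximal inequality, and as $\varepsilon$ is arbitrary, $Z_T(\theta_T)/Z_{\sigma_{N_T}}(\theta_T)\to1$ in probability. This proves the expansion in (i). Applied to the coordinate vectors $u$, the expansion also shows that $\Delta_T$ differs by $o_P(1)$ from a function of $\xi_T$, by which we replace it.

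\subsection*{Ad (ii)}

Let $N=\lfloor T/(2\bar\sigma)\rfloor$. Chernoff's bound gives $\P_0[\sigma_N>T]\leq C\exp\{-cT\}$. On $[\sigma_N\leq T]$ we use that $Z_t^{1/2}$ is a supermartingale, and on the complement we use the Cauchy--Schwarz inequality. By (\ref{eq:aff}) and the boundedness of $\Theta$,
$$
\E_0Z_T(\theta)^{1/2}\leq\mathcal A(\theta)^N+\P_0[\sigma_N>T]^{1/2}\leq C\exp\{-cT|\theta-\theta_0|^2\}.
$$

For $\theta=\theta_0+u/\sqrt T\in\Theta$, put $Y=Y_T(u)=Z_T(\theta)$ and $\Gamma=T^{-1/2}s_T(\theta)$. Let $g_T=Y_T^{1/(2m)}$ with $m>k$. By (\ref{eq:mom}) and Jensen's inequality, $\E_0Y|\Gamma|^{4m}=\E_\theta|\Gamma|^{4m}\leq C$ for $T\geq1$. H\"older's inequality gives
$$
\E_0|\nabla g_T|^m\leq\E_0Y^{1/2}|\Gamma|^m\leq(\E_0Y^{1/3})^{3/4}(\E_0Y|\Gamma|^{4m})^{1/4}\leq C(\E_0Y^{1/2})^{1/2}.
$$
Therefore
\begin{equation}\label{eq:sob}
\E_0\big(|g_T(u)|^m+|\nabla g_T(u)|^m\big)\leq C\exp\{-c|u|^2\}.
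\end{equation}
For large $T$, divide $\sqrt T(\Theta-\theta_0)$ into boxes with sides in $[1,2]$. Apply (\ref{eq:morrey}) to each box which meets $\{|u|\geq h\}$, and sum. This yields
$$
\E_0\sup_{|u|\geq h}Y_T(u)^{1/2}\leq C\exp\{-ch^2\}.
$$
The point $\hat u_T=\sqrt T(\hat\theta_T-\theta_0)$ satisfies $Y_T(\hat u_T)\geq Y_T(0)=1$, so (ii) follows from Markov's inequality.

\subsection*{Ad (iii)}

By (\ref{eq:morrey}) and (\ref{eq:sob}), the H\"older norms of $g_T$ on any bounded set are bounded in probability. As $\Delta_T$ is tight, the expansion in (i) therefore holds uniformly on bounded sets of $u$. Both $\hat u_T$ and $u_T^*=I^{-1}\Delta_T$ are tight. So, with probability tending to one,
$$
0\leq\log Y_T(\hat u_T)-\log Y_T(u^*_T)=-\tfrac12(\hat u_T-u_T^*)^\top I(\hat u_T-u_T^*)+o_P(1).
$$
Since $I$ is positive definite, $\hat u_T-u_T^*\to0$ in probability. Hence $\hat u_T$ converges in law to $\mathcal N(0,I^{-1})$. By (ii), all powers of $|\hat u_T|$ are uniformly integrable, so the moments converge as well. \qed

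\end{document}
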